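# Universal Time-Sharing Coefficients for Fairness in Gaussian Multiuser Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fairest rate-vector of a multiuser system with a polymatroid capacity region is achieved by time-sharing among corner points, with coefficients that are normally computed for each channel. We show that for Gaussian multiple-antenna channels the coefficients can be fixed in advance. Suppose that the input covariances are fixed and that the total received signal-to-noise ratio is at most $\rho$ in every direction. Then every point of the sum-capacity facet is achieved with the coefficients $w,\ w(1-w),\ w(1-w)^2,\ldots$, where
$$w=\frac{(1+\rho)\ln(1+\rho)-\rho}{\rho^2}.$$
This holds for any numbers of users and antennas, and no larger $w$ has this property. The proof rests on a sharp inequality between complementary blocks of a positive definite matrix. We then show that the worst-case entropy required of the time-sharing variable tends to two bits as $\rho\to0$, and equals $\ln\rho-\ln\ln\rho+1+o(1)$ nats as $\rho\to\infty$. Finally, for $\rho\ge1$ and $\epsilon\le1/2$, we bound the worst-case number of corner points needed to give every user a fraction $1-\epsilon$ of the max-min rate. With $\kappa=1+\rho$, this number is of order $\kappa^{1-\epsilon}/\ln\kappa$ when $\epsilon\ge1/\ln\kappa$, and of order $(\kappa/\ln\kappa)\ln(1/\epsilon)$ when $\epsilon\le\kappa^{-3}$.

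## I. Introduction

In a multiaccess channel, successive decoding achieves the sum-capacity with single-user codes, but it favors the users who are decoded last. Fairness is restored by changing the decoding order over time. Each additional order needs its own code rates, so it is important to know how much time-sharing fairness requires.

For fixed input distributions, the capacity region of a multiaccess channel with $a$ users is a polymatroid [2]. In [1], Maddah-Ali, Mobasher and Khandani use this structure in two ways. If time-sharing is too complex, they find the max-min corner point by a greedy algorithm. Otherwise, they find the fairest point of the sum-capacity facet, which is the lexicographically optimal base of [3], and compute its time-sharing coefficients by a sequence of linear programs.

Carathéodory's theorem shows that $a$ corner points suffice. This kind of bound is the basis of the optimization in [4], and linear programming is still used to find the coefficients in [5]. Rate-splitting [6] replaces time-sharing by at most $2a-1$ virtual users. Approximate versions of Carathéodory's theorem [7] use $O(p/\epsilon^2)$ vertices for an $\ell_p$ error of $\epsilon$ times the radius, where $2\le p<\infty$. For general polymatroids, an exact solution must become more dispersed as $a$ grows. For example, the facet of the modulo-two adder channel is a simplex, and its fairest point gives weight $1/a$ to each of $a$ corner points.

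Expansions in vertices with prescribed coefficients have been studied in geometry. In [8], Sidorov shows that the coefficients $w(1-w)^{j-1}$ with $w=1/(d+1)$ represent every point of a $d$-dimensional polytope. In [9], Artstein-Avidan, Falah and Slomka study the largest admissible $w$ as a parameter of a polytope, and show that zonotopes admit $w=1/2$. In [10], Li uses the coefficients $2^{-j}$ to couple any number of distributions within two bits of the minimum entropy. A sum-capacity facet is in general not a zonotope, and these results give it only $w=1/a$.

This article asks whether the time-sharing coefficients of a Gaussian system need to depend on the channel, the target, or the number of users. We show that they need only depend on a bound $\rho$ on the signal-to-noise ratio (SNR), and we find the best $w$ exactly for every $\rho$. At 10 dB, for example, $w\approx0.164$, and a time-sharing variable of less than four bits of entropy achieves any point of the facet, however many users there are. We also determine the worst-case entropy at low and high SNR. In two ranges of accuracy, we determine up to absolute constants the worst-case number of corner points needed to approach the max-min rate. The achievability results also apply to the broadcast polymatroid of [1]. The converses are proved for multiaccess channels.

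Section II describes the model. Section III proves the matrix inequality on which the results rest. Section IV derives the universal coefficients. Sections V and VI treat the entropy and the number of corner points.

*Notation:* Vectors and matrices are in boldface, and rates and entropies are in nats. The set of users is $E=\{1,\ldots,a\}$. We write $\mathbf x(S)=\sum_{i\in S}x_i$ and $\mathbf D(S)=\sum_{i\in S}\mathbf D_i$. Vector inequalities and the positive part $(\cdot)^+$ are entrywise, and $\preceq$ is the semidefinite order. If $\mathbf K$ has blocks indexed by $E$, then $\mathbf K_S$ is its principal submatrix on $S$, and $\mathbf K_{S,T}$ is its submatrix with block rows $S$ and block columns $T$. Throughout,
$$\rho>0,\qquad \kappa=1+\rho,\qquad \ell=\ln\kappa .$$

## II. Preliminaries

### A. Gaussian Polymatroids

*Definition:* A *$\rho$-channel* is a family of positive semidefinite matrices $\mathbf D_i$, $i\in E$, of a common arbitrary size, such that $\mathbf D(E)\preceq\rho\mathbf I$. Its rank function is
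$$g(S)=\ln\det(\mathbf I+\mathbf D(S)).$$

In a multiaccess channel with unit noise, $\mathbf D_i$ is the received covariance of user $i$. In the broadcast channel of [1], it is the received covariance in the dual multiaccess channel. In that case, with total power $P_T$ and channel matrices $\mathbf H_i$, one can take $\rho=P_T\max_i\|\mathbf H_i\|^2$.

The function $g$ is normalized, increasing and submodular [1, Lemma 1]. The polymatroid and its sum-capacity facet are
$$\mathcal B=\{\mathbf x\ge0:\ \mathbf x(S)\le g(S)\ \ \forall S\subset E\},\qquad \mathcal F=\{\mathbf x\in\mathcal B:\ \mathbf x(E)=g(E)\}.$$
On $\mathcal F$, nonnegativity follows from the other constraints. A permutation $\pi$ defines the corner point with entries
$$v_{\pi(i)}=g(\{\pi(1),\ldots,\pi(i)\})-g(\{\pi(1),\ldots,\pi(i-1)\}).$$
Thus the user who is first in $\pi$ is decoded last. The facet is the convex hull of the corner points, and every point of $\mathcal B$ is dominated by a point of $\mathcal F$ [2]. Every corner point satisfies
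$$\mathbf v(S)\ge\bar g(S):=g(E)-g(E-S).\tag{1}$$
The *max-min rate* is $\max_{\mathbf x\in\mathcal B}\min_ix_i$. If $\mathcal F$ contains a vector with equal entries, that vector is the fairest point, and its entries equal the max-min rate.

A *time-sharing* is a finite or countable list of slots. Slot $j$ has a permutation, with corner point $\mathbf v_j$, and a coefficient $\lambda_j>0$, where $\sum_j\lambda_j=1$. It achieves $\sum_j\lambda_j\mathbf v_j$. Permutations may repeat.

### B. Operations That Preserve the SNR Bound

**Lemma 1.**

(I) *For a $\rho$-channel and $U\subset E$, the restriction of $g$ to $U$ and the contraction $S\mapsto g(S\cup U)-g(U)$ on $E-U$ are rank functions of $\rho$-channels. A corner point of the first and a corner point of the second together form a corner point of $g$.*

(II) *A direct sum of $\rho$-channels, with disjoint users and antennas, is a $\rho$-channel whose facet is the product of their facets. A time-sharing of the sum induces one in each summand, with the same coefficients.*

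(III) *Let $\mathbf x\in\mathcal F$ and $\delta\ge\max_ix_i$. There is a $\rho$-channel whose corner points are those of $g$ translated by $\delta\mathbf 1-\mathbf x$. Its fairest point is $\delta\mathbf1$.*

*Proof:* The contraction is given by the matrices $\mathbf N^{-1/2}\mathbf D_i\mathbf N^{-1/2}$ with $\mathbf N=\mathbf I+\mathbf D(U)\succeq\mathbf I$. Concatenating the two permutations, with $U$ first, proves (I). Part (II) holds because rank functions add. For (III), give user $i$ an additional $n_i$ private dimensions, each with SNR $e^{(\delta-x_i)/n_i}-1$. This is at most $\rho$ for large $n_i$. ∎

### C. The Constant $w$

Define
$$w(\kappa)=\int_0^1\frac{1-u}{1+(\kappa-1)u}\,du=\frac{\kappa\ln\kappa-\kappa+1}{(\kappa-1)^2},\qquad \sigma(\kappa)=\frac{w(\kappa)}{1-w(\kappa)}.\tag{2}$$
We write $w$ and $\sigma$ when the argument is $\kappa$. The function $w$ decreases from $1/2$ to $0$, and $w\sim\sigma\sim\ell/\kappa$ as $\kappa\to\infty$. The integrand in (2) is a product of two decreasing functions, so Chebyshev's integral inequality gives
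$$\sigma(\kappa)\ge w(\kappa)\ge\frac{\ln\kappa}{2\kappa}.\tag{3}$$

## III. The Center of the Sum-Capacity Facet

Let $\mathbf V=[\mathbf D_1^{1/2},\ldots,\mathbf D_a^{1/2}]$ and $\mathbf K=\mathbf I+\mathbf V^\dagger\mathbf V$. Since $\mathbf V\mathbf V^\dagger=\mathbf D(E)$, we have
$$\mathbf I\preceq\mathbf K\preceq\kappa\mathbf I,\qquad g(S)=\ln\det\mathbf K_S .$$
Define the *center* $\mathbf c$ by
$$c_i=\operatorname{Tr}(\ln\mathbf K)_{\{i\}}=\int_0^1\operatorname{Tr}\big[(\mathbf I+t\mathbf D(E))^{-1}\mathbf D_i\big]\,dt .$$
This is the Aumann–Shapley division [11] of the sum-capacity. For any positive definite block matrix, put
$$J_S(\mathbf K)=\ln\det\mathbf K_S-\operatorname{Tr}(\ln\mathbf K)_S .$$
This quantity is unchanged when $\mathbf K$ is multiplied by a positive scalar. For a channel, it is the slack $g(S)-\mathbf c(S)$. The following lemma shows that the slacks of two opposite constraints are comparable.

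**Lemma 2.** *Let $\mathbf K$ be positive definite, and let the nonempty sets $S$ and $T$ partition its blocks.*

(I) *As $t$ goes from $0$ to $\infty$, $J_S(\mathbf K+t\mathbf I)$ is non-increasing and tends to $0$.*

(II) *If $\mathbf I\preceq\mathbf K\preceq\kappa\mathbf I$, then $J_S(\mathbf K)\ge\sigma(\kappa)J_T(\mathbf K)$.*

*Proof:* By scaling, we may assume $\mathbf I\preceq\mathbf K\preceq\kappa\mathbf I$ for some $\kappa>1$ in both parts. Let $\mathbf X=\mathbf K+t\mathbf I$. Regard $J_S=J_S(\mathbf X)$ and $J_T=J_T(\mathbf X)$ as functions of $t$, and put
$$\mathbf R=\mathbf X_S^{-1/2}\mathbf X_{S,T}\mathbf X_T^{-1/2},\qquad \mathbf P=\mathbf R\mathbf R^\dagger,\qquad \mathbf Q=\mathbf R^\dagger\mathbf R,\qquad \phi=\operatorname{Tr}\mathbf P=\operatorname{Tr}\mathbf Q .$$
Positive definiteness gives $\|\mathbf R\|<1$. By the Schur complement formula,
$$(\mathbf X^{-1})_S=\mathbf X_S^{-1/2}(\mathbf I-\mathbf P)^{-1}\mathbf X_S^{-1/2},\qquad(\mathbf X^{-1})_T=\mathbf X_T^{-1/2}(\mathbf I-\mathbf Q)^{-1}\mathbf X_T^{-1/2}.$$

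**Part (I):** Using $\mathbf X_S\preceq(\kappa+t)\mathbf I$ and $\mathbf P(\mathbf I-\mathbf P)^{-1}\succeq\mathbf P$, we obtain
$$-J_S'=\operatorname{Tr}(\mathbf X^{-1})_S-\operatorname{Tr}\mathbf X_S^{-1}=\operatorname{Tr}\big[\mathbf X_S^{-1}\mathbf P(\mathbf I-\mathbf P)^{-1}\big]\ge\frac{\phi}{\kappa+t}\ge0 .\tag{4}$$
Also, $J_S(\mathbf X)=J_S(\mathbf I+\mathbf K/t)\to J_S(\mathbf I)=0$.

**Part (II):** Let $\mathbf W=(\mathbf I-\mathbf Q)^{-1/2}\mathbf X_T^{-1/2}$. Then $\mathbf W^\dagger\mathbf W=(\mathbf X^{-1})_T\preceq\mathbf I/(1+t)$, and $\mathbf W\mathbf W^\dagger$ has the same eigenvalues. Hence
$$-J_T'=\operatorname{Tr}\big[\mathbf X_T^{-1}\mathbf Q(\mathbf I-\mathbf Q)^{-1}\big]=\operatorname{Tr}\big[\mathbf Q\mathbf W\mathbf W^\dagger\big]\le\frac{\phi}{1+t}.\tag{5}$$
In addition,
$$J_S+J_T=\ln\frac{\det\mathbf X_S\det\mathbf X_T}{\det\mathbf X}=-\ln\det(\mathbf I-\mathbf P)\ge\phi .\tag{6}$$
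Now define
$$\omega(t)=w\Big(\frac{\kappa+t}{1+t}\Big)=\frac{1+t}{\rho^2}\Big[(\kappa+t)\ln\frac{\kappa+t}{1+t}-\rho\Big].$$
We have $0<\omega<1$, and $\omega'\ge0$ because $w$ is decreasing. Differentiation gives
$$\omega'=\frac1{\rho^2}\Big[(1+\kappa+2t)\ln\frac{\kappa+t}{1+t}-2\rho\Big]=\frac{\omega}{1+t}-\frac{1-\omega}{\kappa+t}.\tag{7}$$
Let $\Psi=(1-\omega)J_S-\omega J_T$. By (4)–(7),
$$\Psi'=(1-\omega)J_S'-\omega J_T'-\omega'(J_S+J_T)\le\phi\Big[-\frac{1-\omega}{\kappa+t}+\frac{\omega}{1+t}-\omega'\Big]=0 .$$
By Part (I), $\Psi(t)\to0$ as $t\to\infty$. Therefore $\Psi(0)\ge0$, which is the claim. ∎

Part (I) and $\mathbf c(E)=g(E)$ show that $\mathbf c\in\mathcal F$. Part (II) and (1) show that $-\sigma(\mathcal F-\mathbf c)\subset\mathcal F-\mathbf c$. Thus the asymmetry of the facet is bounded in terms of the SNR alone.

Section VI needs a version for users who accept a fraction $\theta$ of their rates. The next lemma shows that this has the effect of replacing $\kappa$ by $\kappa^\theta$. Write $\sigma_\theta=\sigma(\kappa^\theta)$.

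**Lemma 3.** *For every $\rho$-channel, every $0<\theta\le1$ and every $S\subset E$,*
$$(1+\theta\sigma_\theta)\,\mathbf c(S)\le g(S)+\sigma_\theta\,\bar g(S).$$

*Proof:* The cases $S=\emptyset$ and $S=E$ are immediate. Otherwise let $T=E-S$. For any positive definite $\mathbf X$, Jacobi's identity $\det(\mathbf X^{-1})_S=\det\mathbf X_T/\det\mathbf X$ gives
$$J_S(\mathbf X^{-1})=J_T(\mathbf X).\tag{8}$$
Choose $\tau\ge0$ such that $(1+\tau)\kappa/(1+\tau\kappa)=\kappa^\theta$, and set
$$\mathbf L=(1+\tau)(\mathbf K^{-1}+\tau\mathbf I)^{-1}.$$
Then $\mathbf I\preceq\mathbf L\preceq\kappa^\theta\mathbf I$ and $\mathbf L^{-1}\succeq\mathbf K^{-1}$. The function $u\mapsto\ln\frac{(1+\tau)e^u}{1+\tau e^u}$ is concave and equals $\theta u$ at $u=0$ and $u=\ell$. Hence $\ln\mathbf L\succeq\theta\ln\mathbf K$.

By (8) and both parts of Lemma 2,
$$g(S)-\mathbf c(S)=J_T(\mathbf K^{-1})\ge J_T(\mathbf K^{-1}+\tau\mathbf I)=J_S(\mathbf L)\ge\sigma_\theta J_T(\mathbf L).$$
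Using (8) once more,
$$J_T(\mathbf L)=\operatorname{Tr}(\ln\mathbf L)_S+\ln\det(\mathbf L^{-1})_S\ge\theta\,\mathbf c(S)+\ln\det(\mathbf K^{-1})_S=\theta\,\mathbf c(S)-\bar g(S).$$
Combining the last two displays proves the lemma. ∎

## IV. Universal Time-Sharing Coefficients

### A. Choosing a Corner Point

The following recursive algorithm assigns a corner point to each $\mathbf x\in\mathcal F$. It follows rays to the boundary, as in the usual proof of Carathéodory's theorem, but starts each ray at a center. It does not use the value of $\rho$.

**Algorithm I**

1. Compute the center $\mathbf c$. If $\mathbf x=\mathbf c$, return any corner point.
2. Let $\mathbf z$ be the last point of $\mathcal F$ on the ray from $\mathbf c$ through $\mathbf x$. Choose a nonempty $U\ne E$ with $\mathbf z(U)=g(U)$.
3. Apply the algorithm to $(z_i)_{i\in U}$ in the restriction to $U$, and to $(z_i)_{i\notin U}$ in the contraction by $U$. Return the corner point formed by the two outputs.

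**Lemma 4.** *For a $\rho$-channel, the output $\mathbf v$ of Algorithm I satisfies*
$$(1+\theta\sigma_\theta)\,\mathbf x(S)\le g(S)+\sigma_\theta\,\mathbf v(S)\qquad\forall S\subset E,\quad 0<\theta\le1 .\tag{9}$$

*Proof:* We use induction on $a$. By Lemma 3 and (1), the center satisfies (9) with every corner point. This settles the case $\mathbf x=\mathbf c$, which includes $a=1$.

Otherwise, the set $U$ exists because the ray cannot be continued beyond $\mathbf z$. Since $\mathbf z(U)=g(U)$, the two parts of $\mathbf z$ lie on the facets of the restriction and the contraction. These are $\rho$-channels by Lemma 1. Adding their inequalities for $S\cap U$ and $S-U$, and using submodularity, gives
$$(1+\theta\sigma_\theta)\mathbf z(S)-\sigma_\theta\mathbf v(S)\le g(S\cap U)+g(S\cup U)-g(U)\le g(S).$$
So both $\mathbf z$ and $\mathbf c$ satisfy (9) with this $\mathbf v$. The point $\mathbf x$ lies between them. ∎

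### B. Expansion of a Point on the Facet

Repeating Algorithm I with the longest possible step gives a finite time-sharing.

**Algorithm II**

1. Set the remaining time to $t=1$.
2. Let $\mathbf v$ be the output of Algorithm I for $\mathbf x$. If $\mathbf v=\mathbf x$, assign time $t$ to $\mathbf v$ and stop.
3. Let $\mathbf x'$ be the last point of $\mathcal F$ on the ray from $\mathbf v$ through $\mathbf x$, and write $\mathbf x=\mu\mathbf v+(1-\mu)\mathbf x'$.
4. Assign time $\mu t$ to $\mathbf v$. Set $t\leftarrow(1-\mu)t$ and $\mathbf x\leftarrow\mathbf x'$, and go to Step 2.

**Theorem 1.** *Let $\mathbf x$ be a point on the sum-capacity facet of a $\rho$-channel, and let $w$ be given by (2).*

(I) *There are a corner point $\mathbf v$ and a point $\mathbf y\in\mathcal F$ with $\mathbf x=w\mathbf v+(1-w)\mathbf y$.*

(II) *Let $\lambda_1,\lambda_2,\ldots$ be positive, sum to one, and satisfy $\lambda_j\le w\sum_{i\ge j}\lambda_i$ for all $j$. Then some time-sharing with these coefficients achieves $\mathbf x$. In particular, there are corner points $\mathbf v_j$ with*
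$$\mathbf x=\sum_{j\ge1}w(1-w)^{j-1}\,\mathbf v_j .$$

(III) *Algorithm II achieves $\mathbf x$ with at most $a$ slots. For every $k$, the slots after the first $k$ have total coefficient at most $(1-w)^k$.*

(IV) *The constant $w$ is optimal for every $\rho$. For the single-antenna channel $D_i=\rho/a$, all coefficients of all time-sharings that achieve the fairest point are at most $w+o(1)$ as $a\to\infty$.*

*Proof:* **Part (I):** Take $\mathbf v$ from Algorithm I, and put $\mathbf y=(1+\sigma)\mathbf x-\sigma\mathbf v$. Then $\mathbf y(E)=g(E)$, and (9) with $\theta=1$ gives $\mathbf y(S)\le g(S)$. So $\mathbf y\in\mathcal F$, and $w=\sigma/(1+\sigma)$.

**Part (II):** By convexity of $\mathcal F$, Part (I) remains true with any coefficient in $[0,w]$. Apply it repeatedly to the remainder, using the coefficient $\lambda_j/\sum_{i\ge j}\lambda_i$ at step $j$. After $k$ steps,
$$\mathbf x-\sum_{j\le k}\lambda_j\mathbf v_j\in\Big(\sum_{j>k}\lambda_j\Big)\mathcal F .$$
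Now let $k\to\infty$.

**Part (III):** The point $\mathbf y$ of Part (I) lies on the ray of Step 3, so $\mu\ge w$. This gives the bound on the remaining time.

Since $0<\mu<1$, both $\mathbf v$ and $\mathbf x'$ lie in the smallest face containing $\mathbf x$. The point $\mathbf x'$ is on the relative boundary of that face. The dimension of the smallest face is initially at most $a-1$, and it decreases at each iteration. When it is zero, Part (I) forces $\mathbf v=\mathbf x$, and the algorithm stops.

**Part (IV):** The fairest point is $(\ell/a)\mathbf1$. Consider a slot with coefficient $\lambda$ and the user who is first in it. Applying (1) in the other slots gives
$$\frac\ell a\ge\lambda\ln\Big(1+\frac\rho a\Big)+(1-\lambda)\ln\frac{\kappa}{\kappa-\rho/a}.$$
Solving for $\lambda$ gives an upper bound that tends to $(\ell-\rho/\kappa)/(\rho-\rho/\kappa)=w$. ∎

**Remark:** The passage from (I) to a geometric expansion is standard [8], [9]. For $w=1/2$, the condition in (II) is Kakeya's classical condition for the subsums of a series to fill an interval. What is new is the value of $w$ and its independence of the dimension. Algorithm II uses $O(a^2)$ matrix logarithms and line searches in submodular polyhedra. Each line search takes strongly polynomial time, given an oracle for the rank function [12].

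## V. Entropy of the Time-Sharing Variable

If the facet has dimension $a-1$, a generic point on it needs $a$ slots. Thus the cardinality of the time-sharing variable cannot be bounded in terms of $\rho$. We show that its entropy can.

From now on, time-sharings are finite. Let $H^*(\rho)$ be the supremum, over all $\rho$-channels and all $\mathbf x\in\mathcal F$, of the least entropy $-\sum_j\lambda_j\ln\lambda_j$ of a time-sharing that achieves $\mathbf x$. By Lemma 1(III), the supremum is the same if $\mathbf x$ is required to be the fairest point.

Given a time-sharing, choose slot $j$ with probability $\lambda_j$, and let $\Lambda$ be the coefficient of the chosen slot. The entropy is $\mathbb E[-\ln\Lambda]$, and the number of slots is $\mathbb E[1/\Lambda]$. As in the information-spectrum converse for couplings [13], we bound the distribution of $\Lambda$.

### A. Two Test Channels

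Both channels have a *leader*, numbered $0$, and $n$ interchangeable *followers*. Each has parameters $\gamma$, $b$ and $A$, and we put
$$G=\ln(1+\gamma),\qquad\gamma_n=n\ln(1+\gamma/n).$$

*Channel 1.* Choose $0<\gamma<\rho$. There is one antenna, with $D_0=\rho-\gamma$ and $D_i=\gamma/n$ for each follower. Put $b=0$ and $A=\ln\frac{\kappa}{\kappa-\gamma}$.

*Channel 2.* Let $\gamma=\rho^2/(4\kappa)$ and $\mathbf u=\mathbf1/\sqrt n$. Define
$$\mathbf K=\frac{2\kappa}{\kappa+1}\begin{pmatrix}1+\gamma&\sqrt{\gamma(1+\gamma)}\,\mathbf u^\dagger\\ \sqrt{\gamma(1+\gamma)}\,\mathbf u&\mathbf I+\gamma\mathbf u\mathbf u^\dagger\end{pmatrix}.$$
Its eigenvalues are $1$, $\kappa$, and $2\kappa/(\kappa+1)$ with multiplicity $n-1$. Use the columns of $(\mathbf K-\mathbf I)^{1/2}$ as the channel vectors of unit-power users. This gives a $\rho$-channel with $g(S)=\ln\det\mathbf K_S$. Put $b=\ln\frac{2\kappa}{\kappa+1}<\ln2$ and $A=0$. The Schur complement of the leader's entry is $e^b\mathbf I$, so every follower placed after the leader has rate exactly $b$.

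In both channels $A<G$, and the following hold at every corner point.

- Every follower has rate at least $b$. A follower who is first has rate $b+\gamma_n/n$.
- The total rate of the followers is $nb+A$ if the leader is first. It is always at most $nb+G$, with equality if the leader is last.

By symmetry and convexity, for each $q\in[0,1]$ there is a point $\mathbf x^q\in\mathcal F$ at which every follower has rate $b+r_q/n$, where $r_q=A+q(G-A)$.

**Lemma 5.** *In either channel, suppose that a time-sharing gives every follower a rate within $\zeta/n$ of its rate in $\mathbf x^q$. Then*
$$\Pr\Big(\Lambda\le\frac{r_q+\zeta}{\gamma_n}\Big)\ge q-\frac{\zeta}{G-A}.$$

*Proof:* If a follower is first in slot $j$, its overall rate is at least $b+\lambda_j\gamma_n/n$. Hence $\lambda_j\le(r_q+\zeta)/\gamma_n$. Let $p$ be the total coefficient of all such slots. Summing the rates of the followers gives $r_q-\zeta\le A+p(G-A)$. ∎

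### B. Bounds on the Entropy

Let
$$\eta(s)=(1+1/s)\ln(1+s)-\ln s ,$$
the entropy of the geometric distribution with ratio $1/(1+s)$.

**Theorem 2.** *Let $\bar\sigma=\gamma^{-1}\ln(1+\gamma)$ with $\gamma=\rho^2/(4\kappa)$.*

(I) *For every $\rho>0$, we have $\eta(\bar\sigma)\le H^*(\rho)\le\eta(\sigma)$. In particular, $H^*(\rho)\to2\ln2$ as $\rho\to0$.*

(II) *As $\rho\to\infty$, we have $H^*(\rho)=\ln\rho-\ln\ln\rho+1+o(1)$.*

*Proof:* Write $t_k=\sum_{j>k}\lambda_j$.

**Part (I):** For the output of Algorithm II, Gibbs' inequality and $t_k\le(1-w)^k$ bound the entropy by
$$-\sum_j\lambda_j\ln\big(w(1-w)^{j-1}\big)=-\ln w-\ln(1-w)\sum_{k\ge1}t_k\le\eta(\sigma).$$

For the lower bound, take the direct sum of $m$ copies of Channel 2, with targets $\mathbf x^q$ for $q=1/m,2/m,\ldots,1$. Consider a time-sharing that achieves this point, ordered so that $\lambda_1\ge\lambda_2\ge\cdots$. Put $s=G/\gamma_n$. By Lemma 5 with $\zeta=0$,
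$$\Pr(\Lambda\le sq)\ge q,\qquad q=0,\tfrac1m,\ldots,1 .$$
The case $q=1$ gives $\lambda_j\le s$ for all $j$. Taking the largest $q$ in the list that is strictly below $\lambda_j/s$ then gives $t_j\ge\lambda_j/s-1/m$. Since $t_{j-1}=t_j+\lambda_j$, we have $t_{j-1}+1/m\le(1+s)(t_j+1/m)$. Therefore
$$t_j\ge\big((1+1/m)(1+s)^{-j}-1/m\big)^+ .$$
The right side is decreasing and convex in $j$, and equals $1$ at $j=0$. It is therefore the tail of a non-increasing probability vector, and this vector majorizes $(\lambda_j)$. By Schur concavity, its entropy is a lower bound on $H^*(\rho)$.

As $m\to\infty$, the vector converges entrywise to the geometric distribution with ratio $1/(1+s)$. Fatou's lemma gives $H^*(\rho)\ge\eta(s)$, and $s\to\bar\sigma$ as $n\to\infty$. Finally, $\sigma$ and $\bar\sigma$ both tend to $1$ as $\rho\to0$, and $\eta(1)=2\ln2$.

**Part (II):** Since $\sigma\sim\ell/\rho$, Part (I) gives $H^*(\rho)\le\ln(\rho/\ell)+1+o(1)$.

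For the converse, let $\ell>1$. Take $m$ copies of Channel 1 with $\gamma=\rho(1-1/\ell)$ and the same values of $q$. Then $A\le\ln\ell$ and $G\le\ell$, so $r_q\le\ln\ell+q\ell$. By Lemma 5, the $q$-quantile of $\Lambda$ is at most $r_q/\gamma_n$ for each of these values. Hence
$$H^*(\rho)\ge\frac1m\sum_{i=1}^m\ln\frac{\gamma_n}{\ln\ell+i\ell/m}.$$
Letting $m,n\to\infty$ gives
$$H^*(\rho)\ge\ln\frac\gamma\ell-\int_0^1\ln\Big(q+\frac{\ln\ell}{\ell}\Big)dq=\ln\frac\rho\ell+1-o(1).\qquad∎$$

## VI. Number of Corner Points for a Nearly Fair Rate-Vector

Let $N(\rho,\epsilon)$ be the least $k$ such that, in every $\rho$-channel, some time-sharing with at most $k$ slots gives every user at least $1-\epsilon$ times the max-min rate. In this section, $\rho\ge1$ and $0<\epsilon\le1/2$.

Think of a rate-vector as a demand, and of each slot as serving part of it. Say that a demand has *size at most $d$* if it is dominated by $d\mathbf x$ for some $\mathbf x\in\mathcal F$.

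**Lemma 6.** *Consider a demand of size at most $d$ in a $\rho$-channel.*

(I) *For $0<\theta\le1$, the demand can be reduced to size at most $d/2$ by at most $3\kappa^\theta/(\theta^2\ell)$ slots of total duration $d/(2\theta)$.*

(II) *The whole demand can be served by one slot of duration $d(1+\ell)$.*

*Proof:* Let the demand be dominated by $d\mathbf x$, where $\mathbf x\in\mathcal F$.

**Part (I):** Take $\mathbf v$ from Algorithm I. Inequality (9) remains true when $\sigma_\theta$ is replaced by any $s\in[0,\sigma_\theta]$, because it is affine in $s$ and holds at $s=0$. Let
$$\mathbf y=\big((1+\theta s)\mathbf x-s\mathbf v\big)^+ .$$
Applying the inequality to $\{i\in S:y_i>0\}$ shows that $\mathbf y(S)\le g(S)$, so $\mathbf y\in\mathcal B$. With $d'=d/(1+\theta s)$, we have
$$d\mathbf x\le\frac{d-d'}{\theta}\,\mathbf v+d'\mathbf y .$$
Thus one slot of duration $(d-d')/\theta$ leaves a demand of size at most $d'$.

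Repeat this $m=\lceil1/(\theta\sigma_\theta)\rceil$ times, with $s$ chosen so that $(1+\theta s)^m=2$. Bernoulli's inequality gives $s\le\sigma_\theta$. The durations add up to $d/(2\theta)$. By (3) and $\kappa^\theta\ge\theta\ell$,
$$m\le1+\frac{2\kappa^\theta}{\theta^2\ell}\le\frac{3\kappa^\theta}{\theta^2\ell}.$$

**Part (II):** We use a weighted form of the greedy algorithm of [1]. For a nonempty set $S$, let $\mu_1,\mu_2,\ldots\in[0,\rho]$ be the eigenvalues of $\mathbf D(S)$. Concavity of $\ln\det$ gives
$$\sum_{i\in S}\big(g(S)-g(S-\{i\})\big)\ge\sum_{i\in S}\operatorname{Tr}\big[(\mathbf I+\mathbf D(S))^{-1}\mathbf D_i\big]=\sum_j\frac{\mu_j}{1+\mu_j}\ge\frac{g(S)}{1+\ell}.$$
The last step uses $(1+\mu)\ln(1+\mu)\le\mu(1+\ell)$ for $0\le\mu\le\rho$. Since $g(S)\ge\mathbf x(S)$, some $i\in S$ has $g(S)-g(S-\{i\})\ge x_i/(1+\ell)$. Starting from $S=E$, place this user last and continue with $S-\{i\}$. The resulting corner point dominates $\mathbf x/(1+\ell)$. ∎

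A small $\theta$ saves slots but wastes time. The next algorithm lowers $\theta$ as the demand shrinks, when wasted time matters less. Let $p$ and $n$ be the least nonnegative integers with
$$2^p\ge\frac2{\epsilon\ell},\qquad 2^n\ge\ell(1+\ell),$$
and let
$$\beta=\max\Big\{1,\ \frac1{1-\epsilon}-\frac2\ell\Big\}.$$

**Algorithm III**

1. Given $\mathbf x\in\mathcal B$, start with the demand $(1-\epsilon)\mathbf x$ and $d=1-\epsilon$.
2. Apply Lemma 6(I) $p$ times with $\theta=1$.
3. For $j=0,\ldots,n-1$, apply Lemma 6(I) with $\theta_j=1/(\beta+j/\ell)$.
4. Serve the remaining demand by Lemma 6(II), and add any unused time to this last slot.

**Theorem 3.** *There are absolute constants $C_1,C_2>0$ such that the following hold for $\rho\ge1$ and $0<\epsilon\le1/2$.*

(I) *For every $\rho$-channel and every $\mathbf x\in\mathcal B$, Algorithm III produces a time-sharing whose rate-vector dominates $(1-\epsilon)\mathbf x$. Its number of slots, and hence $N(\rho,\epsilon)$, is at most*
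$$C_1\,\frac{\kappa^{1-\epsilon}}{\ell}\,\ln\Big(2+\frac1{\epsilon\ell}\Big).$$

(II) $N(\rho,\epsilon)\ge\dfrac{\kappa^{1-\epsilon}}{e(1+\ell)}$.

(III) *If $\epsilon\le\kappa^{-3}$, then* $N(\rho,\epsilon)\ge C_2\,\dfrac\kappa\ell\,\ln\dfrac1\epsilon$.

*Consequently, the bound in (I) is tight up to an absolute constant when $\epsilon\ge1/\ell$ and when $\epsilon\le\kappa^{-3}$.*

*Proof:* **Part (I):** The total duration is
$$(1-\epsilon)\Big[1-2^{-p}+2^{-p}\Big(\sum_{j<n}\frac{\beta+j/\ell}{2^{j+1}}+\frac{1+\ell}{2^n}\Big)\Big]\le(1-\epsilon)\Big[1-2^{-p}+2^{-p}\Big(\beta+\frac2\ell\Big)\Big].$$
If $\beta=1$, the last bracket is at most $1+\epsilon$ by the choice of $p$. If $\beta>1$, it is a convex combination of $1$ and $1/(1-\epsilon)$. In both cases the duration is at most one.

We now count slots. If $p>0$, then $\epsilon\ell<2$, so $\kappa\le e^2\kappa^{1-\epsilon}$. Step 2 therefore uses at most $3e^2p\,\kappa^{1-\epsilon}/\ell$ slots.

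For $j<n$, we have $2^j<\ell(1+\ell)\le4^\ell$, so $j<2\ell$. Since $\beta\le2$, this gives $\theta_j\ge1/4$. Consecutive parameters in Step 3 thus satisfy
$$\theta_j-\theta_{j+1}=\frac{\theta_j\theta_{j+1}}{\ell}\ge\frac1{16\ell},$$
and hence $\sum_j\kappa^{\theta_j}\le17\kappa^{\theta_0}$. Moreover,
$$\theta_0-(1-\epsilon)=\frac{1-\epsilon}\beta\Big(\frac1{1-\epsilon}-\beta\Big)\le\frac2\ell .$$
So Step 3 uses at most $48\cdot17e^2\kappa^{1-\epsilon}/\ell$ slots. Step 4 uses one slot, and $1\le\kappa^{1/2}/\ell\le\kappa^{1-\epsilon}/\ell$. The bound follows because $1+p=O(\ln(2+1/(\epsilon\ell)))$.

**Part (II):** Let $k=N(\rho,\epsilon)$. Take the single-antenna channel $D_i=\rho/a$ with $a=\lceil k\ell\rceil$. At least $a-k$ users are first in no slot. Together they must receive at least
$$(a-k)(1-\epsilon)\frac\ell a\ge(1-\epsilon)\ell-1 .$$
In each slot they receive at most $\ln\frac{\kappa}{1+\rho/a}\le\ln a$. Hence $\kappa^{1-\epsilon}/e\le a\le k(1+\ell)$.

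**Part (III):** If $\epsilon>2^{-24}$, then $2\le\kappa<2^8$, and the claim follows from $N\ge1$ for a small enough $C_2$. So assume $\epsilon\le2^{-24}$.

Use Channel 2 with $n=\lceil\gamma\rceil$ followers. Since $\rho\ge1$, we have $1/8\le\kappa/16\le\gamma\le\kappa/4$. It follows that
$$n\le\kappa,\qquad\gamma_n\ge\gamma\ln2,\qquad G\le\ell,\qquad\delta:=b+G\le7G .$$
Take one copy, with target $\mathbf x^q$, for each $q\in\{1,\frac12,\frac14,\ldots\}$ satisfying $q\ge14\kappa^2\epsilon$. Since $\kappa^2\le\epsilon^{-2/3}$, the number of copies is at least
$$\tfrac13\log_2(1/\epsilon)-4\ge\tfrac16\log_2(1/\epsilon).$$
All entries of the targets are at most $\delta$. Form the direct sum and apply Lemma 1(III), so that the target becomes the fairest point $\delta\mathbf1$.

Suppose that $k$ slots give every user at least $(1-\epsilon)\delta$. The $n+1$ users of each copy have total rate $(n+1)\delta$, so each of their rates is within $n\epsilon\delta$ of $\delta$. After undoing the translation, Lemma 5 applies with
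$$\zeta=n^2\epsilon\delta\le7\kappa^2\epsilon G\le qG/2 .$$
Put $s=35\ell/\kappa$, which is at least $3G/(2\gamma_n)$. Then $\Pr(\Lambda\le sq)\ge q/2$ for each chosen $q$. The intervals $(sq,2sq)$ are disjoint, so
$$k=\mathbb E\frac1\Lambda=\int_0^\infty\Pr(\Lambda\le u)\frac{du}{u^2}\ge\sum_q\frac q2\int_{sq}^{2sq}\frac{du}{u^2}=\sum_q\frac1{4s}\ge\frac{\kappa\log_2(1/\epsilon)}{840\,\ell}.\qquad∎$$

## VII. Conclusion

For Gaussian multiple-antenna systems with fixed input covariances and SNR at most $\rho$, one geometric sequence of time-sharing coefficients serves every channel and every point of the sum-capacity facet, including the fairest point. We found the best such sequence for every $\rho$. It follows that the entropy of the time-sharing variable, and the number of corner points needed for a given relative loss, are bounded independently of the numbers of users and antennas.

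Two quantities are not fully determined. The worst-case entropy is known exactly only in the limits of low and high SNR. For $\kappa^{-3}<\epsilon<1/\ln\kappa$, our bounds on the number of corner points differ by a factor of at most $O(\ln\kappa)$.

## References

[1] M. A. Maddah-Ali, A. Mobasher, and A. K. Khandani, "Fairness in multiuser systems with polymatroid capacity region," arXiv:cs/0606099, 2006.

[2] D. N. C. Tse and S. V. Hanly, "Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[3] S. Fujishige, "Lexicographically optimal base of a polymatroid with respect to a weight vector," *Math. Oper. Res.*, vol. 5, 1980.

[4] D. Calabuig, R. H. Gohary, and H. Yanikomeroglu, "Optimum transmission through the multiple-antenna Gaussian multiple access channel," arXiv:1511.05012, 2015.

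[5] M. Umer, M. A. Mohsin, A. Bilal, and J. M. Cioffi, "Canonical optimization for MIMO MAC design," arXiv:2605.03214, 2026.

[6] B. Rimoldi and R. Urbanke, "A rate-splitting approach to the Gaussian multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[7] V. Mirrokni, R. Paes Leme, A. Vladu, and S. C. Wong, "Tight bounds for approximate Carathéodory and beyond," arXiv:1512.08602, 2015.

[8] N. Sidorov, "Combinatorics of linear iterated function systems with overlaps," arXiv:math/0703607, 2007.

[9] S. Artstein-Avidan, T. Falah, and B. A. Slomka, "Vertex generated polytopes," *Pure Appl. Funct. Anal.*, vol. 10, no. 5, pp. 1171–1192, 2025.

[10] C. T. Li, "Efficient approximate minimum entropy coupling of multiple probability distributions," arXiv:2006.07955, 2020.

[11] R. J. Aumann and L. S. Shapley, *Values of Non-Atomic Games*. Princeton University Press, 1974.

[12] K. Nagano, "A strongly polynomial algorithm for line search in submodular polyhedra," *Discrete Optim.*, vol. 4, 2007.

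[13] Y. Y. Shkel and A. K. Yadav, "Information spectrum converse for minimum entropy couplings and functional representations," in *Proc. IEEE Int. Symp. Inf. Theory*, 2023.
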